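# How Fast Should the Query Number Grow? Tight Step–Query Trade-offs for Noisy Zeroth-Order Tensor-Train Fitting of a Rank-One Target

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaZeta trains tensor-train adapters by zeroth-order descent, with a constant step size and about $k^\beta$ queries at step $k$. Its analysis does not explain why the growth should be sublinear, or whether another schedule would do better. We settle both questions on an explicit example. A randomly initialized orthonormal tensor train, with $N$ entries and $O(\log N)$ parameters, is fitted to a rank-one target. Mode size and rank are fixed, queries carry independent Gaussian noise, the perturbation radius tends to zero, and the step size is a sufficiently high inverse power of $\log N$.

For each $\beta\in(0,1)$ we determine the numbers of steps and queries needed to reach a fixed loss, up to polylogarithmic factors. Exactly one exponent $\beta^*$ attains the information-theoretic limit of $\tilde\Theta(N)$ queries. For mode size two and rank one it is $2\ln 2-1$. A larger exponent $\beta^\dagger<1$ minimizes the number of steps, and needs polynomially fewer than exact gradient descent with the same step size. The exponents in $[\beta^*,\beta^\dagger]$ give the entire optimal trade-off between steps and queries over all deterministic schedules.

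## 1 Introduction

Zeroth-order (ZO) methods fine-tune language models using loss values alone (Malladi et al., 2023). Their gradient estimates are noisy, and the AdaZeta method of Yang et al. (2024) responds in two ways. It stores the adapter as a tensor train (TT), which lowers the number $d$ of parameters. It also averages $Q_k\approx\alpha k^\beta$ queries at step $k$, with $\beta<1$, up to a cap.

Theorem 1 of Yang et al. states a bound on the mean squared gradient norm of order $(1+\sum_{k\le K}1/Q_k)/K$. In terms of the total number $T$ of queries, this is $T^{-\beta/(1+\beta)}$. The bound keeps improving as $\beta$ approaches one, so it gives no reason to prefer sublinear growth. It also says little about the loss, because a random TT with many cores can be almost stationary before training starts.

We study the cost of reducing the loss on an example where that cost can be computed. The sum $\sum_k1/Q_k$ again decides the answer, but now it is a resource. It measures how much of the initial plateau the noise lets the method explore. A slowly growing schedule explores widely and misses weak signals. A quickly growing one detects weak signals and explores little.

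Under the assumptions of Section 3, our contributions are the following:

- We find the step and query counts of every sublinear power schedule, up to polylogarithmic factors (Theorem 1).
- We prove a lower bound for all deterministic schedules. Sublinear power schedules attain it along the whole trade-off curve (Theorem 2 and Corollary 1).
- We show that a cap of size $N^{o(1)}$ makes the cost superpolynomial in $N$. Linear schedules and exact gradients need polynomially more steps than the best sublinear schedule (Theorem 3).

## 2 Background

### 2.1 Query Allocation and Plateaus

Lin et al. (2025) allocate ZO queries by optimizing convergence upper bounds. For the averaging estimator with a suitably chosen step size, they find one query per step best. Xia and Yuan (2026) prove worst-case ZO lower bounds for stationarity. For minibatch training, McCandlish et al. (2018) model the trade-off between steps and examples, and Smith et al. (2018) interpret a growing batch as annealing.

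Plateaus of deep products are well known. Shamir (2019) proves that gradient descent on a product of scalars takes time exponential in the depth. Cerezo et al. (2021) and Z. Liu et al. (2021) use second moments to show that gradients of global losses are exponentially small for product states and for TTs. Arrasmith et al. (2021) extend the obstruction to gradient-free methods, and Qin (2026) gives sufficient measurement budgets for one such method. Measurement noise is also known to help near saddle points (J. Liu et al., 2022; Kaminishi et al., 2024).

The closest sharp results fix the tensor order $m$ and let the mode size $n$ grow. Huang et al. (2021) obtain the minimax regret $\sqrt{n^mT}$, up to logarithms, for rank-one tensor bandits. Ben Arous et al. (2021) determine the sample complexity of online SGD. In that regime, moments of every order give the same scale for a random overlap. With many small cores they give different scales, and this produces the trade-off studied here. To our knowledge, neither the cost of a given schedule nor the optimal trade-off was known in this regime.

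Our proofs compare the method with a signal-free process. This is a familiar device, used for example by Das and Schramm (2026) for tensor PCA.

### 2.2 Orthonormal Tensor Trains

Fix a mode size $n\ge2$ and a rank $r\ge1$. A TT with $m$ cores represents a tensor with $N=n^m$ entries (Oseledets, 2011). Put $r_0=r_m=1$, $r_i=\min(r,n^i)$ for $0<i<m$, and $n_i=nr_{i-1}$.

We keep the cores orthonormal by embedding them in rotations, much as Z. Liu et al. (2021) embed them in unitaries. The parameter is
$$w=(w^1,\dots,w^m)\in\mathcal M:=SO(n_1)\times\dots\times SO(n_m).$$
Core $i$ consists of the first $r_i$ columns of $w^i$, reshaped to size $r_{i-1}\times n\times r_i$. The contracted tensor $W(w)$ has Frobenius norm one.

We identify a tuple $z=(z^1,\dots,z^m)$ of skew-symmetric matrices with the vector of its entries above the diagonals. Thus $z\in\mathbb R^d$ with $d=\sum_i\binom{n_i}2=\Theta(\log N)$. We write $e^zw=(e^{z^i}w^i)_i$ and define gradients by $\langle\nabla\ell(w),z\rangle=\frac{d}{dt}\ell(e^{tz}w)|_{t=0}$. The uniform (Haar) distribution on $\mathcal M$ is $\mu$.

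## 3 Methods

We describe the estimator, then the example, and then the results.

### 3.1 Zeroth-Order Estimation

A query at $w$ in direction $z$ returns
$$\mathrm{ans}(w,z)=\frac{\ell(e^{\epsilon z}w)-\ell(e^{-\epsilon z}w)}{2\epsilon}+\sigma\xi ,$$
where $\xi$ is noise. A *schedule* is a deterministic sequence of positive integers $Q_k$. Step $k$ draws independent directions $z_j\sim\mathcal N(0,\mathbb I_d)$ and sets
$$w_{k+1}=e^{v_k}w_k,\qquad v_k=-\frac{\eta}{Q_k}\sum_{j=1}^{Q_k}\mathrm{ans}(w_k,z_j)\,z_j. \tag{1}$$

A *power schedule* with exponent $\beta$ is a nondecreasing schedule, independent of $m$, such that $Q_k/k^\beta$ has a finite positive limit. This includes AdaZeta's rule with a fixed epoch length and no cap, rounded up to positive integers.

### 3.2 The Example

**Target and loss.** Let $W^*=\mathbf u_1\otimes\dots\otimes\mathbf u_m$ with unit vectors $\mathbf u_i\in\mathbb R^n$, and let
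$$\ell(w)=\tfrac12\|W(w)-W^*\|_F^2=1-f(w),\qquad f(w)=\langle W(w),W^*\rangle .$$
For $n=2$ and $r=1$ the parameters are angles, and $\ell=1-\prod_i\cos(w^i-w^{*i})$. This loss meets the smoothness and bounded-gradient assumptions of Yang et al., and (1) is their additive update.

Fix a target loss $\theta\in(0,1)$. The step count and query count are
$$\tau=\min\{k:\ell(w_k)\le\theta\},\qquad T=\sum_{k<\tau}Q_k .$$

**The moment exponent.** For $B\sim\mathrm{Beta}(r/2,(n-1)r/2)$ and $q\ge0$, define
$$\phi(q)=-\log_n\mathbb E B^{q/2}=\log_n\frac{\Gamma(\frac r2)\,\Gamma(\frac{nr+q}2)}{\Gamma(\frac{r+q}2)\,\Gamma(\frac{nr}2)} .$$
This function is increasing and strictly concave, with $\phi(0)=0$ and $\phi(2)=1$. As $q\to\infty$, we have $\phi(q)\to\infty$ and $\phi'(q)\to0$.

It follows that the right side of
$$\frac1\beta=1+\frac{\phi(q)-q\phi'(q)}{\phi'(q)} \tag{2}$$
increases strictly from $1$ to $\infty$ on $q>0$. Each $\beta\in(0,1)$ therefore determines one $q$. For that $q$, put
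$$\kappa(\beta)=\phi(q)+(1-q)\phi'(q),\qquad \gamma(\beta)=\phi(q)+(2-q)\phi'(q).$$
These are the values at $1$ and $2$ of the tangent to $\phi$ at $q$. Equation (2) gives
$$\beta\kappa=\phi'(q),\qquad(1-\beta+\beta q)\kappa=\phi(q),\qquad\gamma=(1+\beta)\kappa. \tag{3}$$

### 3.3 Theoretical Analysis

We fix $n,r,\theta$ and $\sigma>0$, and let $m\to\infty$. Tildes hide powers of $m=\log_nN$. The three theorems and the corollary assume the following.

**A1:** The initial point $w_1$ has law $\mu$.

**A2:** Every query has its own independent noise $\xi\sim\mathcal N(0,1)$.

**A3:** The radius is taken to zero, so that $\mathrm{ans}(w,z)=\langle\nabla\ell(w),z\rangle+\sigma\xi$.

Under A2 the variance of the estimator is proportional to $1/Q_k$, which is the behavior used by Yang et al. Assumption A3 is also made by Lin et al. (2025). Appendix D shows that a radius polynomially small in $N$ suffices for runs with polynomially many queries.

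**Theorem 1.** *Assume A1–A3 and fix a power schedule with exponent $\beta\in(0,1)$. There is $a_0$ such that, for every fixed $a\ge a_0$ and $\eta=m^{-a}$, with probability $1-o(1)$,*
$$\tau=\tilde\Theta\big(N^{\kappa(\beta)}\big),\qquad T=\tilde\Theta\big(N^{\gamma(\beta)}\big).$$

*Proof.* See Appendix B. ∎

The intuition is as follows, ignoring powers of $m$. With $Q$ queries per step, the iterate forgets its position in about $Q$ steps. It follows the gradient only where the overlap $f$ exceeds about $1/Q$. By step $K$ it has made about $K^{1-\beta}$ independent attempts, and a late attempt succeeds with probability about $\mu(f\ge K^{-\beta})$.

The next bound covers all schedules, including those that oscillate or depend on $N$.

**Theorem 2.** *Assume A1–A3 and $\eta\le m^{-4}$, and fix $q\in[1,2]$. If a schedule satisfies $\mathbb P(\tau\le K)\ge1/2$, then*
$$K^{2-q}\Big(\sum_{k\le K}Q_k\Big)^{q-1}\ \ge\ \sum_{k\le K}Q_k^{\,q-1}\ =\ \tilde\Omega\big(N^{\phi(q)}\big).$$

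At the endpoint $q=2$, the bound extends to all algorithms. This is a standard information argument, in line with Huang et al. (2021), and we record it for comparison.

**Proposition 1.** *Assume A2 and draw the $\mathbf u_i$ independently and uniformly. Let an algorithm choose query points, radii and directions adaptively, with $\mathbb E|z|^2\le d$ given the past. To output a unit tensor of loss at most $\theta$ with probability $1/2$, it needs a budget of $\tilde\Omega(N)$ queries.*

Let $\beta^*$ and $\beta^\dagger$ correspond to $q=2$ and $q=1$ in (2):
$$\beta^*=\frac{\phi'(2)}{1-\phi'(2)},\qquad\beta^\dagger=\frac{\phi'(1)}{\phi(1)},\qquad0<\beta^*<\beta^\dagger<1 .$$

**Corollary 1.** *We have $\gamma(\beta)\ge1$, with equality only at $\beta^*$, and $\kappa(\beta)\ge\phi(1)$, with equality only at $\beta^\dagger$.*

*Moreover, assume A1–A3 and $\eta\le m^{-4}$. Suppose some schedule reaches loss $\theta$ with probability at least $1/2$ within $N^{\kappa'+o(1)}$ steps, which together use at most $N^{\gamma'+o(1)}$ queries. Then some $\beta\in[\beta^*,\beta^\dagger]$ has both $\kappa(\beta)\le\kappa'$ and $\gamma(\beta)\le\gamma'$.*

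*Proofs of Theorem 2, Proposition 1 and Corollary 1.* See Appendix C. ∎

The last result concerns growth outside the sublinear power range.

**Theorem 3.** *Assume A1–A3 and $\eta=m^{-a}$ with fixed $a\ge4$.*

*(a) If $\sup_kQ_k=N^{o(1)}$, then $\mathbb P(\tau\le N^D)\to0$ for every fixed $D$.*

*(b) Suppose that $Q_k\ge\alpha k$ for a fixed $\alpha>0$, or that (1) uses the exact step $v_k=-\eta\nabla\ell(w_k)$. Then $\mathbb P(\tau\le N^D)\to0$ for every fixed $D<\phi'(0)$.*

*Proof.* See Appendix D. ∎

## 4 Comparison of Schedules

Table 1 evaluates the formulas above. Its entries are asymptotic exponents, not measurements.

**Table 1:** Optimal schedule exponents, and their costs as exponents of $N$.

| $(n,r)$ | $\beta^*$ | Steps, queries at $\beta^*$ | $\beta^\dagger$ | Steps, queries at $\beta^\dagger$ | Step lower bound for exact gradients |
|---|---|---|---|---|---|
| $(2,1)$ | 0.39 | 0.72, 1 | 0.68 | 0.65, 1.09 | 1 |
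| $(4,1)$ | 0.47 | 0.68, 1 | 0.75 | 0.62, 1.08 | 0.86 |
| $(4,5)$ | 0.82 | 0.55, 1 | 0.94 | 0.53, 1.02 | 0.56 |

**The Best Growth Rate Is Strictly Sublinear.** For $(n,r)=(2,1)$ we get $\beta^*=2\ln2-1$. The query exponent is $1$ there. It tends to $2$ as $\beta\to1$ and to infinity as $\beta\to0$.

**Better Gradient Estimates Can Cost More Steps.** Yang et al. suggest running the queries of a step in parallel, which makes $\tau$ the relevant cost. Even then, raising $\beta$ above $\beta^\dagger$ is harmful. Strict concavity gives $\phi(1)<\phi'(0)$, so exact gradients with the same step size are also polynomially slower. For $(2,1)$, the ZO method takes $\tilde\Theta((\pi/2)^m)$ steps, whereas gradient descent takes at least $2^{m-o(m)}$.

**A Small Parameter Count Does Not Imply Few Queries.** The model has $\Theta(\log N)$ parameters, but its optimal query count is $\tilde\Theta(N)$. At $\beta^*$, the update (1) attains this count without restarts or additional optimizer state.

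## 5 Conclusion

On this example, sublinear power schedules cannot be improved by a polynomial factor. Every deterministic schedule for (1) with a small constant step size is matched by one of them in both the step and the query exponent. The useful values of $\beta$ form an explicit interval determined by the mode size and rank. Every other $\beta\in(0,1)$ is polynomially worse, in both costs, than the nearer endpoint of that interval.

## Limitations

The results are asymptotic in the number of cores. They concern orthonormal cores, a uniform initialization and a rank-one target, and they are not tuning advice for language models. We do not compute $a_0$ or the polylogarithmic factors.

The algorithm of Yang et al. shares one minibatch among the queries of a step. Averaging does not reduce the noise of that minibatch, and A2 does not model it. Theorem 2 does not cover query numbers chosen from the observed answers, although Proposition 1 does.

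## A Auxiliary Lemmas

Throughout, $\eta\le m^{-4}$ and $m$ is sufficiently large in terms of all fixed parameters. The positive constants $c,C$ may change from line to line. They may depend on $n,r,\sigma,\theta,q$ and on a fixed power schedule, but not on the step-size exponent $a$.

Vector norms $|\cdot|$ are Euclidean, and $\|\cdot\|$ is the operator norm. We use the distance $\mathrm{dist}(w,\tilde w)=\max_i\|w^i-\tilde w^i\|$, which is invariant under multiplication by elements of $\mathcal M$.

### A.1 The Overlap

Let $U_i=\mathbb I_{r_{i-1}}\otimes\mathbf u_i$, and let $E_i$ consist of the first $r_i$ columns of $\mathbb I_{n_i}$. Both have orthonormal columns, and
$$f(w)=A_1A_2\cdots A_m,\qquad A_i=U_i^\top w^iE_i. \tag{4}$$
This formula extends $f$ multilinearly to arbitrary tuples of matrices.

Put $g=\nabla f$, and define $H$ by $H(w)z=\frac d{dt}g(e^{tz}w)|_{t=0}$. Let
$$G=|f|+|g|+\|H\|_F .$$
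The Laplacian $\mathcal L$ is the sum of the second derivatives along the $d$ coordinate curves $t\mapsto e^{te_j}w$. Put $\lambda=\sum_i(n_i-1)$, so that $m\le\lambda\le nrm$.

**Lemma 1.**

*(a) We have $|g|\le\sqrt m$ and $\|H\|\le m$. The $j$-th derivative of $v\mapsto f(e^vw)$ has norm at most $m^{j/2}$ on $\mathbb R^d$. The same holds with $f$ replaced by a coordinate of $g$.*

*(b) $\mathcal Lf=-\lambda f$ and $\mathcal Lg=-\lambda g$.*

*(c) If $f\neq0$, then $|g|^2\ge2f^2\ln(1/|f|)$.*

*Proof.* (a) By Duhamel's formula, a mixed derivative of the matrix exponential at a skew-symmetric matrix has norm at most the product of the norms of the directions. Apply the product rule to (4), and use $\sum_i\|z^i\|\le\sqrt m|z|$. A coordinate of $g$ has the form (4) with one additional matrix of norm one.

(b) The squares of the coordinate skew-symmetric matrices of size $n_i$ sum to $-(n_i-1)\mathbb I$. Both $f$ and $g$ are linear in each $w^i$.

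(c) Put $l_i=A_1\cdots A_{i-1}$ and $x_i=A_{i+1}\cdots A_m$. Then $x_m=1$, $x_0=f$ and $|f|\le|l_i||x_{i-1}|$. By Lagrange's identity, the part $g^i$ of the gradient belonging to core $i$ satisfies
$$|g^i|^2=|l_i|^2|x_i|^2-f^2\ge f^2\Big(\frac{|x_i|^2}{|x_{i-1}|^2}-1\Big)\ge2f^2\ln\frac{|x_i|}{|x_{i-1}|}.$$
Sum over $i$. ∎

For $0<\rho\le1/m$, let $S(w)$ be the supremum of $|f|$ over all matrix tuples within distance $\rho$ of $w$. By (4), $S$ is $3m$-Lipschitz on $\mathcal M$.

**Lemma 2.** *Fix $q>0$.*

*(a) If $|\ln s+\phi'(q)\ln N|\le\sqrt m$, then $\mu(f\ge s)\ge c\,m^{-1/2}s^{-q}N^{-\phi(q)}$.*

*(b) $\mathbb E_\mu S^q\le C\exp(Cm\rho^{\min(q,1)})\,N^{-\phi(q)}$.*

*(c) If $w,\tilde w\in\mathcal M$ are within distance $\rho/2$, then $G(\tilde w)\le Cm\rho^{-2}S(w)$.*

*Proof.* (a) Reveal the rotations from right to left. The ratios $|x_{i-1}|^2/|x_i|^2$ are independent with laws $\mathrm{Beta}(r_{i-1}/2,(n-1)r_{i-1}/2)$, and the sign of $f$ is symmetric. All but boundedly many $r_{i-1}$ equal $r$. Hence $\mathbb E_\mu|f|^q\asymp N^{-\phi(q)}$.

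Reweight $\mu$ by $|f|^q$. Then $\ln|f|$ remains a sum of independent variables with bounded third moments. Its mean is $-\phi'(q)\ln N+O(1)$, and its variance is of order $m$. By the Berry–Esseen theorem, it lies in $[\ln s,\ln s+C]$ with probability at least $m^{-1/2}$ if $C$ is large enough. Undoing the reweighting proves (a).

(b) Expand (4) according to the set $J$ of perturbed factors:
$$S\le\sum_{J\subseteq\{1,\dots,m\}}\rho^{|J|}\prod_{[i,j]}\|A_i\cdots A_j\| .$$
The product runs over the maximal intervals disjoint from $J$. There are at most $|J|+1$ of them, and their factors are independent.

Applying the Beta representation to each column gives $\mathbb E\|A_i\cdots A_j\|^q\le Cn^{-(j-i+1)\phi(q)}$. Each product therefore has $q$-th moment at most $C^{|J|+1}N^{-\phi(q)}$. Sum over $J$, using Minkowski's inequality if $q\ge1$ and subadditivity of $x^q$ if $q<1$.

(c) Each entry of $f$, $g$ or $H$ at $\tilde w$ is a value of $f$ with $j\le2$ factors replaced by matrices of norm at most one. Instead of replacing those factors, shift them by $\pm\rho/2$ times these matrices. By multilinearity, the entry is $(2/\rho)^j$ times a signed average of the resulting values. Each value is at most $S(w)$ in magnitude. ∎

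Unless stated otherwise, we take $\rho=m^{-1/\min(q,1)}$. Then
$$\mathbb E_\mu S^q\le CN^{-\phi(q)},\qquad\mathbb E_\mu G^q\le m^CN^{-\phi(q)}. \tag{5}$$

### A.2 The Dynamics

Put $h_k=\eta^2\sigma^2/Q_k$. The *duration* of a stretch of steps is the sum of its $h_k$. A *block* is a stretch whose duration lies in $[m^4,m^4+1]$.

Dropping the index $k$, write the step in (1) as $v=v^0+v^1$, where
$$v^0=-\frac{\eta\sigma}Q\sum_j\xi_jz_j,\qquad v^1=\eta\hat\Sigma g,\qquad\hat\Sigma=\frac1Q\sum_jz_jz_j^\top .$$
Then $\mathbb Ev=\eta g$, and $(v^0,v^1)$ has the same law as $(-v^0,v^1)$. Conditioning on the $\xi_j$ shows that
$$v^0\overset{\text{law}}=\sqrt{h\chi_Q^2/Q}\;\zeta,\qquad\zeta\sim\mathcal N(0,\mathbb I_d)\text{ independent of }\chi^2_Q. \tag{6}$$
We also have
$$\|v^0\|_{L^6}\le C\sqrt{mh},\qquad\|v^1\|_{L^6}\le C\sqrt m\,\eta|g|,\qquad\|v-\eta g\|_{L^6}\le Cm\sqrt h. \tag{7}$$
The last bound uses $|g|\le\sqrt m$ and the fact that $v^1-\eta g$ is an average of $Q$ independent centered vectors.

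The *null chain* is the chain with $v=v^0$. It preserves $\mu$.

**Lemma 3.** *Given $w_k$, every bounded stopping time $\nu\ge k$ satisfies*
$$\mathbb E\,\mathrm{dist}(w_\nu,w_k)^2\le Cm\,\mathbb E\sum_{k\le j<\nu}\big(\eta|g(w_j)|+h_j\big).$$
*The gradient term is absent for the null chain. The term $h_j$ is absent for exact gradient descent.*

*Proof.* The function $\sum_i\|w^i-w_k^i\|_F^2$ dominates the squared distance. On $\mathcal M$ it equals a constant minus $2\sum_i\langle w^i,w_k^i\rangle$. Its expected increase in one step is therefore at most
$$C\sum_i\|\mathbb Ee^{v^i}-\mathbb I\|\le C\big(\sqrt m\,|\mathbb Ev|+\mathbb E|v|^2\big)\le Cm(\eta|g|+h).$$
Apply optional stopping. ∎

Next consider two chains with the same initial law, whose answers at step $k$ use vector fields $g_k$ and $g'_k$ in place of $g$. Let $\mathbb P$ and $\mathbb P'$ be the laws of their histories, which record the initial point, directions and answers. The *information* of step $k$ is
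$$I_k=Q_k|g_k(w_k)-g_k'(w_k)|^2/\sigma^2 .$$

**Lemma 4.** *Let $\nu$ be a bounded stopping time, and let the event $\mathcal E$ be determined by the history up to $w_\nu$. If $\sum_{k<\nu}I_k\le1/(2m^2)$ on $\mathcal E$, then*
$$\mathbb P(\mathcal E)\le2\,\mathbb P'(\mathcal E)^{1-1/m},\qquad\mathbb P'(\mathcal E)\le2\,\mathbb P(\mathcal E)^{1-1/m}.$$

*Proof.* Stop at $\nu$, or earlier if the next step would raise the total information above $1/(2m^2)$. This is a stopping time, because $I_k$ is known at $w_k$. It equals $\nu$ on $\mathcal E$.

Consider one query before this time, and put $x=|g_k-g_k'|^2/\sigma^2$. Under $\mathbb P'$, the conditional $m$-th moment of its likelihood ratio is
$$\mathbb E_z\exp\Big(\frac{m(m-1)\langle g_k-g_k',z\rangle^2}{2\sigma^2}\Big)=\big(1-m(m-1)x\big)^{-1/2}\le e^{m^2x}.$$
If $L$ is the stopped likelihood ratio, then $L^m\exp(-m^2\sum I_k)$ is a supermartingale. Hence $\mathbb E'L^m\le e^{1/2}$. Hölder's inequality gives the first bound, and symmetry gives the second. ∎

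**Lemma 5.** *Run the null chain from any point for a duration of at least $m^4$. If $R:\mathcal M\to[0,1]$ is $e^{m^2}$-Lipschitz, then its expectation at the final point is within $e^{-m^2}$ of $\mathbb E_\mu R$.*

*Proof.* We first prove a spectral gap on one factor $SO(n_i)$. For $0<t\le1$, let $P_t$ be the self-adjoint transition operator of the step $e^{\sqrt t\zeta}$. For a mean-zero function $R_0$ of $L^2$ norm one, put $\omega_\pm(x)=\|R_0(x\,\cdot)\pm R_0\|_{L^2}$. Then $\omega_\pm^2$ has Haar mean $2$. Telescoping gives $\omega_\pm(x^j)\le j\,\omega_\pm(x)$ for odd $j$.

Choose an odd $j$ with $j\sqrt t\in[1,3]$. The exponential map is Lipschitz and sends a fixed ball onto $SO(n_i)$. So the law of $e^{j\sqrt t\zeta}$ dominates $c$ times Haar measure, and
$$2\langle R_0,(\mathbb I\pm P_t)R_0\rangle=\mathbb E\,\omega_\pm(e^{\sqrt t\zeta})^2\ge c/j^2\ge ct .$$
Thus $P_t$ has norm at most $1-ct$ on mean-zero functions. The same bound holds for the tensor product of these operators on $\mathcal M$.

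By (6), a null step averages over $t=h\chi_Q^2/Q$, and $\mathbb E[t\mathbf 1_{t\le1}]\ge h-3h^2\ge h/2$. The operator $P$ of the whole run therefore satisfies $\|PR-\mathbb E_\mu R\|_{L^2}\le e^{-cm^4}$.

Since the distance is invariant, $PR$ is $e^{m^2}$-Lipschitz. A ball of radius $e^{-3m^2}$ has measure at least $e^{-Cm^3}$. Averaging over such a ball gives
$$|PR(w)-\mathbb E_\mu R|\le e^{-2m^2}+e^{Cm^3-cm^4}\le e^{-m^2}.\qquad∎$$

**Lemma 6.** *Fix $q>0$ and let $e^{-m^{3/2}}\le s\le1$. Consider a stretch of the null chain of duration at most $m^4+1$. Suppose it starts with law $\mu$, or directly follows a block of null steps. Then $G>s$ at some point of the stretch with probability at most $m^Cs^{-q}N^{-\phi(q)}$.*

*Proof.* Split the time indices into at most $m^C$ intervals, each with duration at most $c\rho^2/m$ between its first and last point.

Suppose $G>s$ somewhere in an interval, and apply Lemma 3 from the first such time. With conditional probability at least $1/2$, the last point of the interval is within distance $\rho/2$. By Lemma 2(c), that point then has $S\ge s':=s\rho^2/(Cm)$.

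Let $R$ be the function of $S$ that rises linearly from $0$ at $s'/2$ to $1$ at $s'$. By (5), together with stationarity or Lemma 5, the last point has $S\ge s'$ with probability at most $C(s')^{-q}N^{-\phi(q)}+e^{-m^2}$. Sum over the intervals. ∎

Finally, we use the inequality of Dubins and Savage (1965). Let $M_k$ be a martingale starting at zero whose increments have finite conditional variances $\mathsf v_j$. For $x,\vartheta>0$,
$$\mathbb P\Big(M_k\ge-x-\vartheta\sum_{j\le k}\mathsf v_j\ \text{ for all }k\Big)\ge\frac{x\vartheta}{1+x\vartheta}. \tag{8}$$

## B Proof of Theorem 1

### B.1 The Lower Bound

**Lemma 7.** *Fix $q>0$. For any schedule, with $b=\max_{k\le K}Q_k/(\eta\sigma^2)$,*
$$\mathbb P(\tau\le K)\le m^C\Big(1+\sum_{k\le K}h_k\Big)\,b^qN^{-\phi(q)} .$$

*Proof.* Put $\varpi=b^qN^{-\phi(q)}$. We may assume $\varpi\le1$, so that $b\le e^{Cm}$. Since $b\ge1$, we also have $\varpi^{-1/m}\le C$.

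Let $s=m^{-4}/b$, and let $\nu$ be the first time that $G>s$. Then $\nu\le\tau$. Before $\nu$, the information relative to the null chain satisfies
$$I_k=Q_k|g|^2/\sigma^2\le h_kb^2s^2=h_km^{-8}. \tag{9}$$
Over two blocks this sums to at most $1/(2m^2)$.

Divide the first $K$ steps into blocks and a final shorter stretch. To bound the probability that $\nu$ falls in a given stretch, condition on the state at the start of the preceding block. For the first stretch, use A1 instead. Lemmas 4 and 6 bound this probability by $2(m^C\varpi)^{1-1/m}\le m^C\varpi$. There are at most $1+\sum_{k\le K}h_k$ stretches. ∎

From now on, $q$ is the solution of (2). For a power schedule, $\sum_{k\le K}h_k\le CK^{1-\beta}$ and $b\le Cm^aK^\beta$. Lemma 7 and (3) give
$$\mathbb P(\tau\le K)\le m^{C+aq}\,(K/N^\kappa)^{1-\beta+\beta q}.$$
This tends to zero when $K=\lfloor m^{-D}N^\kappa\rfloor$ and the constant $D$ is large enough.

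### B.2 One Step of the Method

For the upper bound, let $K=\lceil m^DN^\kappa\rceil$, where the constant $D$ is chosen last. The constants $c,C$ below do not depend on $D$. We consider only steps in the window $K\le k\le2K$, where $Q_{2K}\le2Q_K$. Put
$$b=\frac{Q_{2K}}{\eta\sigma^2},\qquad\varpi=b^qN^{-\phi(q)} .$$
In the window,
$$\eta\le bh_k\le2\eta,\qquad\ln b=\phi'(q)\ln N+O(\ln m). \tag{10}$$
Strict concavity gives $q\phi'(q)<\phi(q)$, so $e^{-Cm}\le\varpi\le e^{-cm}$.

We track a corrected overlap $F$ and three associated quantities:
$$F=f+\eta|g|^2,\qquad y=bF,\qquad u=b\eta|g|^2,\qquad V=u+\eta^2\|H\|_F^2+\eta^2h .$$
The correction lets the drift of $y$ control its variance even where the gradient is small and $H$ is large.

**Lemma 8.** *Let $a$ be large enough. Given the current state, the increment $\Delta$ of $y$ in one step has the following properties.*

*(a) $\mathbb E\Delta\ge\frac12V-\frac\lambda2hy-m^C\eta h$.*

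*(b) $\operatorname{Var}\Delta\le m^CV$.*

*(c) If $u\ge\eta h$, then $\mathbb P(|\Delta|\ge c\sqrt u)\ge c$.*

*Proof.* Let $\Phi(v)=F(e^vw)$. By Lemma 1, its derivatives of order at most four are bounded by $m^C$, and
$$\nabla\Phi(0)=g+2\eta H^\top g,\qquad\|\nabla^2\Phi(0)\|\le m^C(\|H\|_F+|g|),$$
$$\operatorname{tr}\nabla^2\Phi(0)=\mathcal LF=-\lambda F+2\eta\|H\|_F^2-\eta\lambda|g|^2 .$$

(a) Expand $\Phi(v^0+v^1)$ to third order at zero. Terms that are odd in $v^0$ have mean zero. By (6), (7) and $2h\eta|g|\le h^2+\eta^2|g|^2$,
$$\mathbb E\Phi(v)-\Phi(0)=\eta\langle\nabla\Phi(0),g\rangle+\tfrac h2\mathcal LF+O\big(m^C(\eta^2|g|^2+h^2)\big).$$
Multiply by $b$, and use (10) and $h\le\eta$:
$$\mathbb E\Delta\ge(1-m^C\eta)u+\eta^2\|H\|_F^2-\tfrac\lambda2hy-m^C\eta h .$$
This implies (a).

(b) Expand around the mean step $\eta g$. At that point, $|\nabla\Phi|\le m^C|g|$ and $\|\nabla^2\Phi\|\le m^C(\|H\|_F+|g|)$. The last bound in (7) gives
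$$\operatorname{Var}\Delta\le b^2\,\mathbb E\big(\Phi(v)-\Phi(\eta g)\big)^2\le m^Cb^2\big(h|g|^2+h^2\|H\|_F^2+h^3\big)\le m^CV .$$

(c) Let $\Delta^\pm$ be the increments produced by the steps $v^1\pm v^0$. Both have the law of $\Delta$, and
$$\Delta^+-\Delta^-=2b\langle\nabla\Phi(0),v^0\rangle+O\big(m^Cb(|v^0||v^1|+|v^0|^3)\big).$$
We have $|\nabla\Phi(0)|\ge|g|/2$ and $b^2h|g|^2\ge u$. By (6), the first term has magnitude at least $c\sqrt u$ with probability at least $c$.

The remainder has expected magnitude at most
$$m^C\eta(\sqrt u+\sqrt h)\le m^C\sqrt{\eta u}=o(\sqrt u).$$
By Markov's inequality, $|\Delta^+-\Delta^-|\ge c\sqrt u$ with probability at least $c$. On this event, one of $|\Delta^\pm|$ is at least half as large. ∎

### B.3 Finding a Weak Signal

**Lemma 9.** *There is a constant $C_0$ such that the following holds for $y_*=m^{-C_0}$ and all sufficiently large $a$. From any state, the chain reaches $y\ge y_*$ within three blocks with probability at least $c\varpi$.*

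*Proof.* Let the blocks be $[k_0,k_1)$, $[k_1,k_2)$ and $[k_2,k_3)$. We take $C_0\ge9$ and fix its value below.

*Step 1: the second block can have little information.* Put $\omega_k=\prod_{k\le j<k_1}(1-\lambda h_j/2)$, so that $\omega_k=1$ for $k\ge k_1$. By Lemma 8, the increment of $\omega_ky_k$ has conditional mean at least
$$\tfrac12\omega_{k+1}V_k-m^C\eta h_k-\tfrac\lambda2h_ky_k\mathbf 1_{k\ge k_1}.$$
Its conditional variance is at most $m^C\omega_{k+1}V_k$.

Apply (8) with $x=m^{-3}$ and $\vartheta=m^{-C}/4$. With probability at least $m^{-C_1}$,
$$y_{k_2}\ge\omega_{k_0}y_{k_0}-m^{-3}-m^C\eta+\sum_{k_1\le k<k_2}\big(\tfrac14u_k-\tfrac\lambda2h_ky_k\big).$$
Here $|\omega_{k_0}y_{k_0}|\le2be^{-m^4/2}$. If also $y_k<y_*$ for all $k_1\le k\le k_2$, this inequality forces $\sum_{k_1\le k<k_2}u_k\le20m^{-3}$.

The information relative to a null step is $I_k=Q_k|g|^2/\sigma^2\le u_k$. Define
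$$\mathcal B=\Big\{\sum_{k_1\le k<k_2}I_k\le\frac1{4m^2}\Big\}.$$
Then either $y$ reaches $y_*$ with probability at least $m^{-C_1}/2$, or $\mathbb P(\mathcal B)\ge m^{-C_1}/2$. In the first case we are done, because $\varpi\le e^{-cm}$. Assume the second.

*Step 2: the third block finds a signal.* Let $\mathbb P'$ describe the chain that takes true steps in the first block and null steps in the other two. Lemma 4 gives $\mathbb P'(\mathcal B)\ge m^{-C_2}$.

Apply Lemma 5 to the third block, using a function of $f$ that rises linearly from $0$ at $y_*/b$ to $1$ at $2y_*/b$. Lemma 2(a) applies by (10), and we obtain
$$\mathbb P'\big(\mathcal B,\ f(w_{k_3})\ge y_*/b\big)\ge m^{-C_2}\big(\mu(f\ge2y_*/b)-e^{-m^2}\big)\ge m^{-C_2-1}y_*^{-q}\varpi .$$
By Lemma 6, the $\mathbb P'$-probability that $G>m^{-4}/b$ somewhere in the third block is at most $m^{C_3}\varpi$.

The positive constants $C_1,C_2,C_3$ depend on neither $C_0$ nor $a$. We may therefore set $C_0=\max\{9,(C_2+C_3+2)/q\}$. Let $\mathcal E$ be the event that

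- $\mathcal B$ holds,
- $G\le m^{-4}/b$ throughout the third block, and
- $f(w_{k_3})\ge y_*/b$.

Subtracting the two estimates gives $\mathbb P'(\mathcal E)\ge\varpi$.

By (9), the total information on $\mathcal E$ is at most $1/(2m^2)$. Lemma 4 gives $\mathbb P(\mathcal E)\ge(\varpi/2)^{m/(m-1)}\ge c\varpi$. On $\mathcal E$ we have $y_{k_3}\ge bf(w_{k_3})\ge y_*$. ∎

### B.4 Following the Signal

**Lemma 10.** *Let $a$ be large enough. From any state with $y\ge y_*$, the chain reaches $\ell\le\theta$ within duration $m^C$ with probability at least $m^{-C}$.*

*Proof.* If $y\ge(1-\theta/2)b$, then $f\ge F-\eta m\ge1-\theta$. It therefore suffices to leave the region
$$\mathcal R=\{y_*/2\le y<(1-\theta/2)b\}$$
through its upper end.

On $\mathcal R$ we have $|g|^2\ge\frac12F^2\ln(1/F)$. When $f\ge F/2$, this follows from Lemma 1(c) and $f\le F$. Otherwise it follows from $|g|^2\ge F/(2\eta)$. By (10),
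$$u\ge\tfrac14hy^2\ln(b/y)\ge c\,hy^2. \tag{11}$$
Take $a$ large in terms of $C_0$. Then $u\ge\eta h$ on $\mathcal R$, and Lemma 8(a) gives
$$\mathbb E\Delta\ge\tfrac12V-\lambda hy. \tag{12}$$

The function $y\ln(b/y)$ is concave, and $\ln b\ge cm$. Checking the endpoints shows that there is a constant $Y\ge1$ with $y\ln(b/y)\ge16\lambda$ on $[Y,(1-\theta/2)b]$. On that interval, (11) and (12) give $\mathbb E\Delta\ge V/4$.

Below $Y$ we use convexity to offset the term $-\lambda hy$. For a constant $p\ge2$, define
$$\Psi(y)=\int_0^{\max(y,0)}\min\Big(\frac x{2Y},1\Big)^p\,dx .$$
This function is convex and $1$-Lipschitz. For $0<y\le Y$ and $|t|\le y/p$, we have $\Psi''(y+t)\ge p\Psi'(y)/(3y)$. Hence
$$\Psi(y+\Delta)-\Psi(y)-\Psi'(y)\Delta\ge\frac{p\,\Psi'(y)}{6y}\min(|\Delta|,y/p)^2 .$$

For $y\le Y$ in $\mathcal R$, (11) gives $u\ge c\,mhy^2$. By Lemma 8(c) and $mh\to0$, the right side has expectation at least $c\,p\,mhy\,\Psi'(y)$, where $c$ does not depend on $p$. Choose $p$ so that this is at least $\lambda hy\,\Psi'(y)$.

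Combine this with (12) below $Y$, and use Jensen's inequality above $Y$. Throughout $\mathcal R$ we obtain
$$\mathsf d:=\mathbb E\Psi(y+\Delta)-\Psi(y)\ge\tfrac14\Psi'(y)V\ge m^{-C}V .$$
Lemma 8(b), (11) and $\Psi(y)\le y$ now give
$$\operatorname{Var}\Psi(y+\Delta)\le m^C\mathsf d,\qquad\mathsf d\ge m^{-C}h\,\Psi(y).$$

Stop the chain when it leaves $\mathcal R$. Apply (8) to the martingale part of $\Psi(y_k)$, with $x=\Psi(y_*)/2\ge m^{-C}$ and $\vartheta=m^{-C}/2$. With probability at least $m^{-C}$,
$$\Psi(y_k)\ge Z_k:=\tfrac12\Psi(y_*)+\tfrac12\sum_{j<k}\mathsf d_j$$
holds up to and including the exit time, where the sum begins at the starting step.

On this event the chain cannot exit through the lower end, since $\Psi(y_*)/2\ge\Psi(y_*/2)$. While it stays in $\mathcal R$, we have $Z_{k+1}\ge(1+m^{-C}h_k)Z_k$ and $Z_k\le b\le e^{Cm}$. So it exits through the upper end within duration $m^C$. ∎

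### B.5 Completing the Proof

Divide the window into attempts. Each consists of three blocks followed by a stretch long enough for Lemma 10. By (10), an attempt takes at most $m^Cb/\eta$ steps. This is $o(K)$, because $\beta<1$.

By Lemmas 9 and 10 and the strong Markov property, each attempt reaches $\ell\le\theta$ with conditional probability at least $m^{-C}\varpi$, whatever its starting state. Since $b\asymp K^\beta/\eta$, the number of attempts times this probability is at least
$$m^{-C}\eta Kb^{q-1}N^{-\phi(q)}\ge m^{-C-2a}\,(K/N^\kappa)^{1-\beta+\beta q}.$$
For large $D$ this tends to infinity, so $\mathbb P(\tau>2K)\to0$.

Together with Section B.1, this proves $\tau=\tilde\Theta(N^\kappa)$. Finally, $T\asymp\tau^{1+\beta}$ and $\gamma=(1+\beta)\kappa$. ∎

## C Proofs of Theorem 2, Proposition 1 and Corollary 1

**Proof of Theorem 2.** We split the gradient into two parts. The small part carries little information, and the large part changes the uniform distribution only slightly.

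Let $g_k'$ be $g$ minus its projection onto the ball of radius $1/Q_k$. This vector field is Lipschitz. Its derivative $H_k'$ satisfies $\|H_k'\|\le\|H\|\mathbf 1_{|g|\ge1/Q_k}$ almost everywhere. Let $\mathbb P'$ describe the chain driven by $g_k'$, and let $I_k$ be its information relative to the true chain. Because $1\le q\le2$,
$$\mathbb E_\mu I_k=\frac{Q_k}{\sigma^2}\mathbb E_\mu\min(|g|,1/Q_k)^2\le CQ_k^{q-1}\mathbb E_\mu G^q,\qquad\mathbb E_\mu\|H_k'\|\le Q_k^{q-1}\mathbb E_\mu G^q. \tag{13}$$

Fix the directions and noises of step $k$. The update under $\mathbb P'$ is the Lipschitz map
$$\mathcal T(w)=\exp\big(v^0+\eta\hat\Sigma g_k'(w)\big)\,w .$$
It is homotopic to the identity on the compact connected manifold $\mathcal M$, so it is onto.

Multiplication is an isometry, and the differential of the exponential has norm at most one. The Jacobian of $\mathcal T$ is therefore at most $J=\exp(d\eta\|\hat\Sigma\|\|H_k'\|)$. By the area formula, every measurable set $\mathcal A$ satisfies
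$$\mu(\mathcal A)\le\int_{\mathcal T^{-1}\mathcal A}J\,d\mu\le\mu(\mathcal T^{-1}\mathcal A)+\mathbb E_\mu(J-1).$$

Let $X=\operatorname{tr}\hat\Sigma$, which is an average of $\chi_d^2$ variables. Then $J-1\le d\eta\|H_k'\|Xe^{d\eta mX}$. Jensen's inequality and $\eta\le m^{-4}$ give
$$\mathbb E\,Xe^{d\eta mX}\le d(1-2d\eta m)^{-d/2-1}\le2d .$$
So step $k$ of $\mathbb P'$, started from $\mu$, changes the law by at most $2d^2\eta\,\mathbb E_\mu\|H_k'\|\le\mathbb E_\mu\|H_k'\|$ in total variation.

Apply a maximal coupling after each step. This produces a process $\tilde w_k$, each of whose marginals is $\mu$. It agrees with the $\mathbb P'$-chain up to time $K$, except with probability at most $\sum_{k\le K}\mathbb E_\mu\|H_k'\|$.

Let $\nu$ be the first $k$ such that $\ell(w_k)\le\theta$ or $\sum_{j\le k}I_j>1/(2m^2)$. The coupling, Markov's inequality, (5) and (13) give
$$\mathbb P'(\nu\le K)\le\sum_{k\le K}\Big(\mathbb E_\mu\|H_k'\|+\mu(\ell\le\theta)+2m^2\mathbb E_\mu I_k\Big)\le m^CN^{-\phi(q)}\sum_{k\le K}Q_k^{q-1}.$$

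On the other hand, Lemma 4 gives
$$\tfrac12\le\mathbb P(\nu\le K)\le2\,\mathbb P'(\nu\le K)^{1-1/m}.$$
Hence $\mathbb P'(\nu\le K)\ge1/16$, which proves the lower bound on $\sum_kQ_k^{q-1}$. The other inequality in the theorem follows from concavity of $x^{q-1}$. ∎

**Proof of Proposition 1.** Each answer has the form $\langle X,W^*\rangle+\sigma\xi$, where $X$ is a difference quotient of $-W$. Orthonormality of the cores gives $\|X\|_F\le\sqrt m|z|$. For every fixed tensor $X$, averaging over the target gives $\mathbb E\langle X,W^*\rangle^2=\|X\|_F^2/N$.

Let the budget be $T_0$, and let $\mathbb P_0$ describe the run in which all answers are pure noise. Under $\mathbb P_0$ the output is independent of $W^*$. It therefore succeeds with probability at most $(1-\theta)^{-2}/N$.

By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{W^*})$ over the target is at most $T_0md/(2\sigma^2N)$. Pinsker's inequality bounds the true success probability by
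$$\frac1{(1-\theta)^2N}+\sqrt{\frac{T_0\,md}{4\sigma^2N}} .$$
This reaches $1/2$ only if $T_0\ge cN/m^2$. ∎

**Proof of Corollary 1.** As functions of $q$, the exponents $\kappa$ and $\gamma$ have derivatives $(1-q)\phi''(q)$ and $(2-q)\phi''(q)$. Since $\phi''<0$, their unique minima are at $q=1$ and $q=2$. The minimum values are $\phi(1)$ and $\phi(2)=1$.

For the second claim, let $\Lambda$ be the affine function with $\Lambda(1)=\kappa'$ and $\Lambda(2)=\gamma'$. Theorem 2 gives $\Lambda\ge\phi$ on $[1,2]$. Let $q$ minimize $\Lambda-\phi$ on this interval. Then $(\Lambda'-\phi'(q))(t-q)\ge0$ for $t\in[1,2]$, so
$$\Lambda(t)\ge\phi(q)+\phi'(q)(t-q).$$
Take $t=1$ and $t=2$, and let $\beta$ correspond to $q$ in (2). ∎

## D Proof of Theorem 3 and Positive Radii

**Part (a).** In Lemma 7 we have $b=N^{o(1)}$. Hence $\mathbb P(\tau\le N^D)\le N^{D-\phi(q)+o(1)}$ for every fixed $q>0$ and $D\ge0$. Choose $q$ with $\phi(q)>D$.

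**Part (b).** Fix $D'>0$ with $D<D'<\phi'(0)$, and then $q\in(0,1)$ with $\phi(q)>qD'$. Use Lemma 2 with $\rho=1/m$. It gives $\mathbb E_\mu S^q\le N^{-\phi(q)+o(1)}$, so $S(w_1)\le N^{-D'}$ with probability $1-o(1)$.

On that event, $G\le Cm^3N^{-D'}$ throughout the ball of radius $1/(2m)$ around $w_1$. The chain must leave this ball to reach loss $\theta$. By Lemma 3 and Markov's inequality, it does so within $N^D$ steps with probability at most
$$Cm^3\Big(\eta\,m^3N^{D-D'}+\sum_{k\le N^D}h_k\Big).$$
The sum is $O(\eta^2m)$ when $Q_k\ge\alpha k$, and it is absent for exact gradients. In both cases the bound tends to zero. ∎

**Positive radii.** By Lemma 1(a), the central difference differs from the directional derivative by at most $\epsilon^2m^{3/2}|z|^3/6$. Under A2, the KL divergence between the first $T_0$ queries of the two models is therefore at most $m^CT_0\epsilon^4$.

If $\epsilon\le(NT_0)^{-1/4}$, Pinsker's inequality shows that every event determined by those queries has the same probability in both models, up to $o(1)$. In particular, taking $T_0=N^{2\gamma(\beta)}$ shows that Theorem 1 holds for every radius $0<\epsilon\le N^{-\gamma(\beta)}$.
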